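# The Nyquist Rate of a Saturating Synapse

Claude

*Autonomous unpublished manuscript*

**Abstract**—A chemical synapse is a molecular communication (MC) channel whose transmitter can only add molecules and whose receiver saturates. In this work, we ask how fast such a channel can be driven without inter-symbol interference (ISI). We consider the deterministic one-dimensional model of Lotter et al. with enzymatic degradation, uniform sampling, and a transmitter that knows the message in advance. For any two occupancy levels strictly between empty and full, we prove that there is a sharp critical symbol interval, determined by the responses to periodic trains of equal bursts. Above it, one bounded burst per symbol reproduces every sequence of values between the two levels exactly, after a fixed lead-in. Below it, no release of any shape or size can make a long run of samples reach the two levels alternately. We evaluate the criterion in two limits. As the symbol interval tends to zero, saturation has no effect to leading order. As the degradation rate tends to zero, we obtain a closed formula, according to which saturation raises the ISI-free rate for strongly buffering receptors and lowers it for weakly buffering ones.

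## I. Introduction

In synaptic MC, the presynaptic cell releases neurotransmitters (NTs), which cross the synaptic cleft and bind reversibly to finitely many receptors until enzymes degrade them. NTs that outlast their symbol cause ISI.

Lotter, Schäfer, Zeitler, and Schober [1] describe this channel by the diffusion equation with a nonlinear *saturation boundary condition*. For a train of equal bursts, they observe that ISI raises the second peak and that saturation weakens this effect. This suggests a question. *If the transmitter may shape its release freely, what is the highest symbol rate at which it can remove ISI altogether, and does saturation raise or lower this rate?* Nyquist's criterion [2] does not apply, because the input cannot be negative and responses cannot be superposed.

The model of [1] has since been complemented by noise models [3], [4]. In other diffusion channels, ISI has been countered by pulse shaping [5], adaptive release sizes [6], and several molecule types [7], [8]. For saturating receptors, [9] derives an ISI recursion for on-off keying and [10] optimizes the size of an on-off burst. Both fix the pulse shape and neglect the effect of binding on the solute concentration. None of these works gives a limit that holds for all releases in the coupled nonlinear channel.

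The closest mathematical result is linear. De Boor, Friedland, and Pinkus [11] prove that a bounded sign-regular matrix maps $\ell^\infty$ onto itself if its range contains the alternating sequence. Alternating data play a similar role in extremal interpolation [12] and in recent sampling theory [13], and impulses are known to be time-optimal for finite-dimensional linear systems with nonnegative controls [14]. Our tools are also classical: Sturm's zero counting [15], its application to differences of trajectories [16], and the construction of functions with prescribed zeros in Chebyshev systems [17].

In this work, we answer the question for the deterministic model of [1], with uniform sampling and a message known in advance. Theorem 1 identifies a critical interval $T^*$. For longer symbol intervals, equally spaced bursts of variable size remove ISI exactly. For shorter ones, every release fails on the word $1010\ldots$, even if the samples need only clear two thresholds. To our knowledge, this is the first such criterion for a saturating diffusion channel. Theorems 2 and 3 quantify the impact of saturation for short intervals and for slow degradation.

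Section II states the model and Section III develops a kernel representation for it. Section IV proves the criterion, Section V evaluates it, and Section VI concludes.

## II. System Model

### A. Assumptions

The cleft is the interval $[0,a]$, the diffusion coefficient is $D$, and the binding and unbinding coefficients are $\kappa_a$ and $\kappa_d$. We write $\lambda$ for the degradation rate, $C$ for the number of receptors, and $b(t)$ for the number of bound receptors. In [1], these are $\kappa_eC_E$, $C^*$, and $\hat i(t)$. We assume the following.

- **A1)** The channel is deterministic, with $a,D,\lambda,\kappa_a,\kappa_d>0$ and $0<C\le\infty$. The case $C=\infty$ is the channel without saturation.
- **A2)** A *release* is any nonnegative, locally finite measure $q$ on the time axis that vanishes before some time. Until then, the synapse is empty. A *burst* is a point mass of real size.
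- **A3)** The receiver samples $b$ at intervals of length $T$. The transmitter knows the whole message and may start before the first sample.

We fix levels $0<\theta_0<\theta_1<C$. A *message* is a finite or infinite sequence in $[\theta_0,\theta_1]$. It is received without ISI if the samples equal its entries.

### B. Postsynaptic Signal

Let $c(x,t)$ be the NT concentration and $u(t)=c(a,t)$. The model is

$$\partial_tc=D\partial_{xx}c-\lambda c,\qquad -D\partial_xc(0,\cdot)=q,\tag{1}$$

$$-D\partial_xc(a,\cdot)=b'=\kappa_a(1-b/C)\,u-\kappa_db.\tag{2}$$

Expanding $c$ in cosines gives

$$u=h*q-g*b',\tag{3}$$

where $h$ and $g$ vanish for $t\le0$ and, for $t>0$,

$$h(t)=\frac{e^{-\lambda t}}{a}\sum_{\mu\in\mathbb Z}(-1)^\mu e^{-D\mu^2\pi^2t/a^2},\qquad g(t)=\frac{e^{-\lambda t}}{a}\sum_{\mu\in\mathbb Z}e^{-D\mu^2\pi^2t/a^2}.\tag{4}$$

The kernel $h$ is smooth on $\mathbb R$, with $0<h(t)\le e^{-\lambda t}/a$ for $t>0$. On $t>0$, the kernel $g$ is positive, decreasing, and integrable. For any smooth kernel with these three properties and any bounded Lipschitz function $b$, integration by parts gives

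$$(g*b')(t)=\int_0^\infty|g'(s)|\,\big(b(t)-b(t-s)\big)\,ds.\tag{5}$$

Eqs. (2), (3) form a weakly singular Volterra equation for $b'$. It has a unique local solution, which depends continuously on the forcing $h*q$ [18]. This forcing is smooth on $\mathbb R$ and vanishes in the remote past, so difference quotients in $t$ show that $b$ and $u$ are smooth. Since $b=C$ would imply $b'<0$, we have $b<C$. The maximum principle then gives $c,b\ge0$. Hence, $b$ never exceeds the amount released, and the solution is global.

## III. Kernel Representation

### A. Comparison of Two Releases

Let $q,\tilde q$ be releases with responses $b,\tilde b$. The difference $d=b-\tilde b$ satisfies

$$d'=\alpha\,(u-\tilde u)-\beta d,\qquad \alpha=\kappa_a(1-\tilde b/C),\qquad \beta=\kappa_d+\kappa_au/C.$$

The coefficients are smooth on $\mathbb R$, with $0<\alpha\le\kappa_a$ and $\beta\ge\kappa_d$. The adjoint problem for $p(x,s)$ and $r(s)$, solved backward in $s$, is

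$$\begin{aligned}-\partial_sp&=D\partial_{xx}p-\lambda p, & \partial_xp(0,s)&=0,\\ -r'&=\beta\,(p(a,s)-r), & D\partial_xp(a,s)&=\alpha\,(r-p(a,s)).\end{aligned}\tag{6}$$

Start (6) from $p=0$, $r=1$ at $s=t$. We define the *kernel of the pair* $(q,\tilde q)$ by $K(t,s)=p(0,s)$ for $s<t$ and $K(t,s)=0$ otherwise. As in (3), problem (6) reduces to a linear Volterra equation for the flux at $a$, and $K(t,\cdot)$ is a convolution of this flux with $h$. Thus, $K$ is smooth in $s$ and depends continuously on $\alpha,\beta$.

By Green's identity, the derivative of $\int_0^a p\,(c-\tilde c)\,dx+rd$ is $p(0,\cdot)(q-\tilde q)$. This gives the exact representation

$$b(t)-\tilde b(t)=\int K(t,s)\,(q-\tilde q)(ds).\tag{7}$$

Moreover, there is an $\eta>0$, independent of the releases, such that

$$0\le K(t,s)\le e^{-\eta(t-s)}.\tag{8}$$

Indeed, let $\chi(x)=\cosh\big(x\sqrt{\lambda/(2D)}\big)$, $\bar r=\chi(a)+D\chi'(a)/\kappa_a$, and $\eta=\min\{\lambda/2,\ \kappa_d(1-\chi(a)/\bar r)\}$. Then $e^{-\eta(t-s)}(\chi,\bar r)$ is a supersolution of (6), and the maximum principle yields (8). In particular, $b$ is monotone in $q$ and forgets old releases exponentially fast.

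### B. Periodic Releases

Let $q$ be a nonnegative periodic measure. By (7), (8), the responses to its restrictions to $[-L,\infty)$ are uniformly bounded and converge, as $L\to\infty$, to a periodic *steady response* $B$. Since $b'\ge-\kappa_db$, (3) bounds $u$, and then (2) bounds $b'$. Using (5), we may therefore pass to the limit in (2), (3). Thus, $B$ is continuously differentiable, satisfies these equations, and stays below $C$.

We write $B_N$ for the steady response to

$$N\sum_{j\in\mathbb Z}\delta(t-2jT),$$

that is, to one burst in every second symbol interval. The convergence above is locally uniform, so $B_N(t)$ is jointly continuous in $N,T,t$.

**Lemma 1.**

1. For $\theta<C$ and $L>0$, there is a constant $m_0$ such that $b(t)\le\theta$ implies $q([t-1-L,t-1])\le m_0$.
2. For each $t$, the map $N\mapsto B_N(t)$ increases strictly from $0$ to $C$.
3. For $N>0$, $B_N$ is not constant on any interval.

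*Proof.* 1) By monotonicity, we may delete the release outside the window. Let $m$ be the remaining mass. From $b'\ge-\kappa_db$, we obtain $b(s)\le\theta e^{\kappa_d(t-s)}$ for $s\le t$. Hence, $b\le\theta'<C$ on $I=[t-\epsilon,t]$, with $\theta'$ and $\epsilon\le1/2$ independent of $q$. Integrating (2) over $I$ bounds $\int_Iu$ from above, while (3) gives

$$\int_Iu\ge\epsilon m\min_{[1/2,L+1]}h-\|g\|_1\theta e^{\kappa_d(L+1)}.$$

This bounds $m$.

2) The limits follow from (8) and part 1. Suppose that $N<N'$ and that $d=B_{N'}-B_N\ge0$ vanishes at $t$. Then $d'(t)=0$, so the two values of $u(t)$ agree by (2). However, $(g*d')(t)\le0$ by (5), and $h*q$ increases strictly with $N$. This contradicts (3).

3) On a burst-free interval with $B_N'=0$, (3) and (4) express $u$ as a series of decaying exponentials. This series is analytic on a right half-line and tends to zero. It cannot equal the positive constant required by (2). ∎

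### C. Sign Changes

The kernel depends on the two releases, but its sign structure does not. Zero values are ignored when counting sign changes.

**Lemma 2.** Let $K$ be the kernel of any pair, let $t_1<\dots<t_n$, and let $\gamma_n\ne0$. The number of zeros of

$$P(s)=\sum_{i=1}^n\gamma_iK(t_i,s)$$

in $(-\infty,t_n)$, counted with multiplicity, is at most the number of sign changes of $(\gamma_1,\dots,\gamma_n)$.

*Proof.* We have $P=p(0,\cdot)$, where $(p,r)$ solves (6) and $r$ jumps by $\gamma_i$ as $s$ decreases through $t_i$. The function $p$ is continuous. It is smooth between the jumps, and also across them for $x<a$. Extend $p$ to $[0,a+1]$ by linear interpolation between $p(a,s)$ and $r(s)$. Let $Z(s)$ be the number of sign changes of this extension in $x$, and put $\tau=-s$.

*Step 1: Between jumps, $Z$ does not increase with $\tau$.* Consider a rectangle $[0,a+1]\times[\tau_1,\tau_2]$. Suppose that a component of $\{p>0\}$ does not meet $\tau=\tau_1$. Then $e^{-\tau}p$ attains its maximum over this component at some point $(x_0,\tau_0)$, where $\partial_\tau p>0$.

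If $x_0<a$, then $\partial_{xx}p\le0$, which contradicts (6). If $x_0=a+1$, then $r\ge p(a)$ and hence $\partial_\tau r\le0$, again a contradiction. If $x_0=a$, then $\partial_xp(a-)\ge0$ and $r\le p(a)$, so (6) forces $r=p(a)$. The same equality holds by linearity if $a<x_0<a+1$. In these last two cases, the maximum is also attained at $a+1$, which we have excluded.

The same argument applies to $-p$. Points of alternating sign at $\tau_2$ are therefore joined to $\tau_1$ by paths of constant sign. Paths of opposite sign cannot cross, which proves the claim.

*Step 2: For $s<t_n$, $p(\cdot,s)$ does not vanish identically on $[0,a]$.* We use the logarithmic convexity method [19]. Let

$$W=\|(p,r)\|^2=\int_0^ap^2\,dx+\frac\alpha\beta r^2,\qquad \mathcal E=\int_0^a\big(D(\partial_xp)^2+\lambda p^2\big)dx+\alpha\,(r-p(a))^2.$$

Between jumps, integration by parts gives $\mathcal E=-\langle(p,r),\partial_\tau(p,r)\rangle$ and

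$$\partial_\tau W=-2\mathcal E+O(W),\qquad \partial_\tau\mathcal E=-2\|\partial_\tau(p,r)\|^2+O(\mathcal E).$$

By the Cauchy–Schwarz inequality, $\partial_\tau(\mathcal E/W)\le O(\mathcal E/W)$. Thus, $\mathcal E/W$ and $\partial_\tau\ln W$ stay bounded on finite intervals, and a nonzero state remains nonzero up to the next jump. There, and at all intermediate times, $p\equiv0$ on $[0,a]$ would force $r=0$ by the boundary condition. Since a jump leaves $p$ unchanged on $[0,a]$, the claim follows by induction.

*Step 3: A zero of $P$ of order $k$ lowers $Z$ by at least $k$.* The function $\hat p=e^{-\lambda s}p$, reflected evenly at $x=0$, solves $-\partial_s\hat p=D\partial_{xx}\hat p$. It is analytic in $|x|<a$, and

$$\partial_x^{2j}\hat p(0,s)=(-1/D)^j\,\partial_s^j\hat p(0,s).$$

By Step 2, every zero $s_0<t_n$ of $P$ therefore has a finite order $k$. Taylor's formula shows that, as $\epsilon\downarrow0$, $\epsilon^{-k}\hat p(\sqrt\epsilon\,y,s_0+\epsilon)$ converges to a nonzero multiple of

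$$\sum_{j=0}^k\frac{(-y^2/D)^j}{(k-j)!\,(2j)!}.$$

This is a rescaled Hermite polynomial of degree $2k$, with $k$ simple positive roots. Hence, $p(\cdot,s_0+\epsilon)$ has $k$ sign changes at distance $O(\sqrt\epsilon)$ from $0$. By continuity, it also has all sign changes present at $s_0$, taken before any jump there. The same expansion shows that, for small $x>0$, $p(x,s_0)$ has the sign of $P$ just below $s_0$.

*Step 4: Counting.* Let $m(s)$ count the zeros of $P$ in $[s,t_n)$, and put $Y=m+Z$. Just below $t_n$, we have $Z=0$ and hence $Y=0$. As $s$ decreases, $Y$ can increase only at a jump, and only by one.

The leftmost sign of the extended $p$ is $(-1)^m\operatorname{sgn}\gamma_n$, so its rightmost sign is $(-1)^Y\operatorname{sgn}\gamma_n$. If the jump at $t_i$ increases $Y$, the new rightmost sign is $\operatorname{sgn}\gamma_i$. Thus, the values $Y=1,2,\dots$ are first reached at jumps of alternating signs, beginning with $-\operatorname{sgn}\gamma_n$. Since $m\le Y$, the lemma follows. ∎

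**Lemma 3.** Let $t_1<\dots<t_{m+1}$ and $\sigma_1\le\dots\le\sigma_m$. Let $l$ be the least index such that fewer than $l$ of the $\sigma_j$ lie below $t_l$. Then exactly $l-1$ of them do. For the kernel $K$ of any pair, there are coefficients with $(-1)^{l-i}\gamma_i>0$ such that

$$\operatorname{sgn}\sum_{i=1}^l\gamma_iK(t_i,s)=\operatorname{sgn}\prod_{j=1}^{l-1}(s-\sigma_j),\qquad s<t_l.\tag{9}$$

*Proof.* For each $k<l$, at least $k$ of the $\sigma_j$ lie below $t_k$. This gives the first claim. Requiring zeros at $\sigma_1,\dots,\sigma_{l-1}$, with multiplicity, imposes $l-1$ linear conditions on $l$ coefficients. Take a nonzero solution. If its last nonzero entry had index $k<l$, the sum would have at least $k$ zeros below $t_k$, contrary to Lemma 2. We may therefore take $\gamma_l>0$. By Lemma 2, the coefficients alternate strictly and there are no further zeros. The sum is positive just below $t_l$, which gives (9). ∎

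**Lemma 4.** If $\tilde q$ consists of $m$ bursts and $q$ is any release, then $b-\tilde b$ has at most $2m$ sign changes. For steady responses with a common period in which $\tilde q$ consists of $m$ bursts, the same bound holds per period, counted cyclically.

*Proof.* Otherwise, there are $t_1<\dots<t_{2m+1}$ with $(-1)^i(b-\tilde b)(t_i)>0$. Apply Lemma 3 to the burst times, each listed twice. Then $l$ is odd, and the sum $P$ in (9) is nonnegative and vanishes at all bursts of $\tilde q$. By (7),

$$0>\sum_{i=1}^l\gamma_i\,(b-\tilde b)(t_i)=\int P\,dq\ge0,$$

a contradiction.

In the periodic case, restrict both releases to $t\ge0$. By (8), their responses approach the steady ones. If the steady difference had $2m+2$ sign changes per period, the first $R$ periods would contain $(2m+2)R-O(1)$ sign changes but only $mR+O(1)$ bursts. This is impossible for large $R$. ∎

## IV. Nyquist Criterion

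### A. Critical Symbol Interval

By Lemma 1, for each sampling phase $\phi$ there is a unique $N(\phi)$ with $B_{N(\phi)}(\phi)=\theta_1$. It is $2T$-periodic in $\phi$ and continuous in $(\phi,T)$. We define

$$\Theta(T)=\min_{0\le\phi\le2T}B_{N(\phi)}(\phi+T).\tag{10}$$

This is the lowest "0" that a periodic burst train can place between two "1"s of height $\theta_1$. Choosing $\phi$ to minimize $N(\phi)$ shows that $\Theta(T)\le\theta_1$.

**Proposition 1.** The function $\Theta$ is continuous and decreases strictly from $\theta_1$ to $0$ as $T$ runs through $(0,\infty)$.

*Proof.* Continuity follows from (10). The limit at $0$ follows from Theorem 2 below, whose proof does not use this proposition. As $T\to\infty$, $N(1)$ stays bounded by Lemma 1, so $B_{N(1)}(1+T)\to0$ by (8).

Next, every $B_N$ has exactly one strict rise and one strict fall per period. Indeed, every constant in $(0,C)$ is the steady response to a constant release. By Lemma 4, $B_N$ crosses each level at most twice per period, and by Lemma 1 it has no plateau.

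Now let $T<T'$, with $mT=m'T'$ for integers $m>m'$. Let $A$ be a response attaining $\vartheta=\Theta(T)$. Choose a burst train of period $2T'$ whose steady response $B$ has $\max B=\max A$.

We claim that $\min B<\min A$. Suppose not. The set on which $B\in\{\min A,\max A\}$ is closed and nowhere dense. We can thus shift $A$ so that its $2m$ extrema in a common period avoid this set. Then $A-B$ has at least $2m>2m'$ sign changes, contrary to Lemma 4.

After enlarging the bursts of $B$ slightly, we have $\min B<\min A$ and $\max B>\max A$. For every shift of $A$, the difference $A-B$ now changes sign on each rise and each fall of $B$. By Lemma 4, it does so exactly once.

On the circle of length $2T'$, the sets $\{B>\theta_1\}$ and $\{B<\vartheta\}$ are nonempty open arcs, separated by two gaps. If the rising gap were longer than $T$, we could shift $A$ to take the value $\vartheta$ and then the value $\theta_1$ inside it. This would produce three sign changes on one rise. The falling gap is treated in the same way, with the two values reversed.

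Both gaps are therefore shorter than $T'$, so there is a $\phi$ with $B(\phi)>\theta_1$ and $B(\phi+T')<\vartheta$. Reducing the burst size gives $\Theta(T')<\Theta(T)$. By continuity, $\Theta$ is nonincreasing everywhere. It is strictly decreasing because every interval contains two points with a rational ratio. ∎

Let $T^*$ be the unique solution of $\Theta(T^*)=\theta_0$. We call $1/T^*$ the *Nyquist rate* for the levels $\theta_0,\theta_1$.

**Theorem 1.** Assume A1–A3.

**(a)** If $T>T^*$, there are $N$ and $t_0$ with the following property. For every message $(y_k)_{k\ge1}$, there are sizes $N_j\in[0,N]$ such that the release $\sum_{j\ge0}N_j\delta(t-jT)$ gives

$$b(t_0+kT)=y_k\quad\text{for all }k.$$

**(b)** If $T<T^*$, there is an $n$ such that no release and no $t_0$ satisfy

$$b(t_0+kT)\ge\theta_1\ \ (k\text{ even}),\qquad b(t_0+kT)\le\theta_0\ \ (k\text{ odd}),\qquad 0\le k\le n.\tag{11}$$

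Thus, gradual release, irregular burst times, and unbounded doses do not increase the Nyquist rate. Nor does it help to restrict the message to bits and require only the inequalities (11).

### B. Proof of Achievability

Since $\Theta(T)<\theta_0$, slightly enlarging the optimal burst size in (10) gives $N$ and $\phi$ with $B_N(\phi)>\theta_1$ and $B_N(\phi+T)<\theta_0$. Let $q^{\rm e}$ have bursts at $jT$, $j\ge0$, of size $N-\epsilon$ for even $j$ and $\epsilon$ for odd $j$. Let $q^{\rm o}$ have these sizes interchanged. Put $t_k=\phi+(k_0+k)T$. By (7), (8), for small $\epsilon>0$ and large even $k_0$,

$$b^{\rm e}(t_k)>\theta_1>\theta_0>b^{\rm o}(t_k)\quad\text{for all even }k\ge0,$$

and the same holds with e and o interchanged for all odd $k$.

Fix a message length $n$. Let $\mathcal Q$ be the cube of sizes $N_j\in[0,N]$, $0\le jT<t_n$, and let $F(q)=(b(t_k))_{k=1}^n$. Let $U$ be the open box with opposite corners $F(q^{\rm e})$ and $F(q^{\rm o})$. It contains $[\theta_0,\theta_1]^n$, so it suffices to prove $U\subset F(\mathcal Q)$.

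By (7) and the continuity of the kernel, $F$ is differentiable at each $q^*\in\mathcal Q$. Its derivative is the matrix $J=(K^*(t_k,jT))$, where $K^*$ is the kernel of $(q^*,q^*)$. Call $q^*$ *critical* if $F(q^*)$ is not an interior point of $F(\mathcal Q)$.

If $q^*$ is critical, then $0$ is not interior to the convex set $J(\mathcal Q-q^*)$. Otherwise, there would be $\delta>0$ and $q_k^\pm\in\mathcal Q$ with $J(q_k^\pm-q^*)=\pm\delta e_k$, where $e_k$ are the unit vectors. For small $z\in\mathbb R^n$, the point

$$q(z)=q^*+\delta^{-1}\sum_k|z_k|\,\big(q_k^{\operatorname{sgn}z_k}-q^*\big)$$

would lie in $\mathcal Q$ and satisfy $F(q(z))=F(q^*)+z+o(|z|)$. Brouwer's fixed point theorem would then make $F(q^*)$ an interior point.

For critical $q^*$, a supporting hyperplane therefore provides a nonzero $\gamma$ such that $P=\sum_i\gamma_iK^*(t_i,\cdot)$ satisfies

$$P(jT)\,(N_j^*-N_j)\ge0\qquad\text{for all }j\text{ and all }N_j\in[0,N].\tag{12}$$

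If $k$ is the last index with $\gamma_k\ne0$, then $P$ has $m\le k-1$ zeros below $t_k$ by Lemma 2. We draw two conclusions.

First, $q^{\rm e}$ is not critical. It lies in the interior of $\mathcal Q$, so (12) would force $P$ to vanish at all grid points in $[0,t_k)$, and there are at least $k$ of them. Since $F(q^{\rm e})$ is a corner of $U$, it follows that $F(\mathcal Q)$ meets $U$.

Second, no $q^*$ with $F(q^*)\in U$ is critical. Suppose otherwise, and apply Lemma 3 to the zeros $\sigma_1,\dots,\sigma_m$ of $P$. We obtain an index $l\le k$. Below $t_l$, the sign of $P$ is that of $\varsigma\prod_{j<l}(s-\sigma_j)$ for a fixed $\varsigma=\pm1$. For $q\in\{q^{\rm e},q^{\rm o}\}$, let $\tilde P$ be the sum in (9) for the kernel of $(q^*,q)$, with coefficients $\tilde\gamma_i$. Then $\varsigma\tilde P$ has the sign of $P$ below $t_l$ and vanishes from $t_l$ on. By (7) and (12),

$$\varsigma\sum_{i=1}^l\tilde\gamma_i\,(b^*-b)(t_i)=\sum_j\varsigma\tilde P(jT)\,(N_j^*-N_j)\ge0.\tag{13}$$

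For both choices of $q$, the sign of $\tilde\gamma_i$ is $(-1)^{l-i}$. Because $F(q^*)\in U$, the sign of $(b^*-b)(t_i)$ is $(-1)^i$ for $q^{\rm o}$ and $-(-1)^i$ for $q^{\rm e}$. The left side of (13) is thus negative for one of the two choices, a contradiction.

Consequently, $F(\mathcal Q)\cap U$ is nonempty and open. It is closed in $U$ because $\mathcal Q$ is compact, so it equals $U$. Finally, $N$ and $t_0$ do not depend on $n$. Each sample depends on finitely many sizes, so a diagonal subsequence gives the result for infinite messages. ∎

### C. Proof of the Converse

We compare an arbitrary release with a burst train that runs slightly too slowly and drifts through all sampling phases.

Since $\Theta(T)>\theta_0$, we may multiply $N(\phi)$ by a constant slightly below one to obtain a continuous periodic function $\tilde N$ and a $\delta>0$ with

$$B_{\tilde N(\phi)}(\phi)\le\theta_1-\delta,\qquad B_{\tilde N(\phi)}(\phi+T)\ge\theta_0+\delta\qquad\text{for all }\phi.\tag{14}$$

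Let $\tilde q$ have bursts of size $\tilde N(-j\epsilon)$ at the times $s_j=j(2T+\epsilon)$, $j\ge0$.

Let $s_j$ be the last burst before $2kT$, and put $\phi=-j\epsilon$. Consider the $2T$-periodic train of size $\tilde N(\phi)$ through $s_j$. Its steady response at $2kT$ and $(2k+1)T$ takes the two values in (14). For $|i|\le L\le j$, burst $j+i$ of $\tilde q$ differs from the corresponding periodic burst by at most $L\epsilon$ in time. The difference in size also tends to zero with $\epsilon$, uniformly in $j$. By (8), the earlier bursts of either train contribute $O(e^{-2\eta LT})$.

We choose $L$ large and then $\epsilon$ small. Uniform continuity of the response in finitely many burst times and sizes gives a $k_0$ such that

$$\tilde b(2kT)<\theta_1,\qquad \tilde b((2k+1)T)>\theta_0\qquad\text{for all }k\ge k_0.$$

Now suppose that $q$ satisfies (11). After shifting $q$ in time, we may assume $t_0=2k_0T$. Then $b-\tilde b$ has at least $n$ sign changes up to time $(2k_0+n)T$. At most $1+(2k_0+n)T/(2T+\epsilon)$ bursts of $\tilde q$ precede this time, and later ones may be deleted. Lemma 4 yields

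$$n\le2+(2k_0+n)\frac{2T}{2T+\epsilon}.$$

This fails for all large $n$, independently of $q$. ∎

## V. Results

We now compare the saturating channel with the channel that has $C=\infty$ and otherwise the same parameters and levels.

### A. Impact of Receptor Saturation at High Rates

**Theorem 2.** As $T\to0$ with all other parameters fixed,

$$1-\frac{\Theta(T)}{\theta_1}\sim8\kappa_d\sqrt\lambda\,\sinh\!\Big(a\sqrt{\lambda/D}\Big)\Big(\frac T\pi\Big)^{3/2}\exp\Big(-a\sqrt{\frac{\pi}{2DT}}\Big).\tag{15}$$

The right side contains neither $C$ nor $\kappa_a$. In particular, with or without saturation,

$$\frac1{T^*}\sim\frac{2D}{\pi a^2}\,\ln^2\frac{\theta_1}{\theta_1-\theta_0}\qquad\text{as }\theta_0\uparrow\theta_1.$$

*Proof.* Let $B=B_{N(\phi)}$. All estimates below are uniform in $\phi$. By Lemma 1, $N(\phi)/T$ is bounded. The Laplace transform of $h$ is $H(z)=1/(D\xi\sinh a\xi)$, where $\xi=\sqrt{(z+\lambda)/D}$. With $\omega=\pi/T$, put

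$$\epsilon=\frac{|H(i\omega)|}{H(0)}\sim2\sqrt{\lambda/\omega}\,\sinh\!\Big(a\sqrt{\lambda/D}\Big)e^{-a\sqrt{\omega/(2D)}}.$$

The higher harmonics have total size $o(\epsilon)$. Hence, the Fourier series of $f=h*q$ gives

$$f(t)=\bar f\,\big[1+2\epsilon\cos(\omega t+\psi)+o(\epsilon)\big],$$

where $\psi=\arg H(i\omega)$ and the mean $\bar f$ is bounded.

Let $v=\max|B'|$. By periodicity, $|B(t)-B(t-s)|\le v\min(s,T)$. Therefore, $|B-\theta_1|\le Tv$, and (5) gives $|g*B'|\le v\int_0^Tg=o(v)$. Eqs. (2), (3) become

$$B'=\kappa_a(1-\theta_1/C)f-\kappa_d\theta_1+o(v).$$

Averaging over a period yields $\kappa_a(1-\theta_1/C)\bar f=\kappa_d\theta_1+o(v)$. Substituting this back, we obtain first $v=O(\epsilon)$ and then

$$B'(t)=2\kappa_d\theta_1\epsilon\,\big[\cos(\omega t+\psi)+o(1)\big].$$

Thus, $\theta_1-B(\phi+T)=(4\kappa_d\theta_1\epsilon/\omega)[\sin(\omega\phi+\psi)+o(1)]$. Maximizing over $\phi$ gives (15). ∎

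### B. Impact of Receptor Saturation for Slow Degradation

Let $\rho=\kappa_a/(a\kappa_d)$. This *buffer ratio* is the equilibrium ratio of bound to solute NTs in the absence of saturation and degradation.

**Theorem 3.** As $\lambda\to0$ with all other parameters and the levels fixed,

$$\lambda T^*\to(1+\rho)\ln\frac{\theta_1}{\theta_0}+\ln\frac{1-\theta_0/C}{1-\theta_1/C}-\rho\,\frac{\theta_1-\theta_0}{C}.\tag{16}$$

Hence, for sufficiently small $\lambda$, saturation raises the Nyquist rate if $\rho$ exceeds the average of $1/(1-b/C)$ over $b\in[\theta_0,\theta_1]$, and lowers it if $\rho$ is smaller than this average.

*Proof.* Put $S(b)=b/[\rho(1-b/C)]$ for $0\le b<C$, and let $E$ be the inverse of $b\mapsto b+S(b)$. Define

$$V(b)=\ln S(b)+\rho\,(\ln b-b/C),\qquad\text{so that}\qquad V'=(1+S')/S.$$

The right side of (16) is $V(\theta_1)-V(\theta_0)$. Fix $\tau>0$, let $T=\tau/\lambda$, and write $B=B_N$. The total number $M\ge B$ of solute and bound NTs obeys

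$$M'=q-\lambda(M-B).\tag{17}$$

For $t>0$, put $h_1=h-e^{-\lambda t}/a\le0$ and $g_1=g-e^{-\lambda t}/a$. The kernel $g_1$ is positive and decreasing. Both are dominated in modulus by integrable, exponentially decaying functions independent of $\lambda$. Eqs. (2), (3) read

$$B'=G(B,M)+\kappa_a(1-B/C)\,(h_1*q-g_1*B'),\tag{18}$$

where $G(b,M)=\kappa_a(1-b/C)(M-b)/a-\kappa_db$. We have $G(E(M),M)=0$, and $\partial_bG\le-\kappa_d$ for $b\le\min(M,C)$.

Given $t$ and $\delta>0$, let $t'$ maximize $B(s)-\delta(t-s)$ over $s\le t$. Then $B(t)\le B(t')$, and $B(t')-B(t'-s)\ge-\delta s$ for $s\ge0$. Hence, $B'(t')\ge-\delta$ and, by (5), $(g_1*B')(t')\ge-\delta\|g_1\|_1$. We insert these bounds into (18) and argue symmetrically at a minimizer $t''$ of $B(s)+\delta(t-s)$. This gives

$$E(M(t''))-O\big(\delta+|h_1*q|(t'')\big)\le B(t)\le E(M(t'))+O(\delta),\tag{19}$$

where $t',t''\in[t-\max B/\delta,\ t]$.

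Letting $\delta\to0$ shows that $B\le E(M(0+))\le\rho M(0+)/(1+\rho)$. Solving (17) over one period then yields

$$e^{-2\tau}N\le M\le\frac{(1+\rho)N}{1-e^{-2\tau}}.\tag{20}$$

Now take $\delta=\sqrt\lambda$, with $N$ in a compact subset of $(0,\infty)$. Between bursts, $M'=O(\lambda)$. Therefore, (19) gives $B=E(M)+o(1)$ uniformly on $[\lambda^{-2/3},2T]$. In the remaining layer $[0,\lambda^{-2/3}]$,

$$E(M(0-))-o(1)\le B\le E(M(0+)).$$

For the lower bound, delete the bursts at times $t\ge0$ and apply (19) to the resulting smaller response. Together with (20) and monotonicity in $N$, these estimates confine $N(\phi)$ to a fixed compact subset of $(0,\infty)$ for small $\lambda$.

By (17), outside the layer we have $\frac{d}{dt}V(E(M))=-\lambda(1+o(1))$, and $M$ changes by $o(1)$ within the layer. Up to a uniform error $o(1)$, $V(B)$ is thus a sawtooth. It falls linearly by $2\tau$ over each period and lies between its two extreme values in the layer. Consequently,

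$$V(B(\phi))-V(B(\phi+T))\le\tau+o(1)$$

for all $\phi$, with equality up to $o(1)$ at $\phi=T/2$. This proves $V(\Theta(\tau/\lambda))\to V(\theta_1)-\tau$ for every $\tau>0$. Since $\Theta$ is decreasing, (16) follows. ∎

The two terms of (16) that contain $C$ describe opposite effects. Saturation compresses the signal, so the concentration must fall further to move $b$ from $\theta_1$ to $\theta_0$. It also hinders rebinding and exposes NTs to the enzymes, which is the faster clearance noted in [1].

As an example, take $\theta_0=0.4C$ and $\theta_1=0.8C$. We use $a=0.02\,\mu\mathrm m$ and $\kappa_d=8.5\times10^{-3}\,\mu\mathrm s^{-1}$ from [1], and two values of $\kappa_a$ from [4, Table I]. The limit (16) gives the following values.

| $\kappa_a$ in $\mu\mathrm m/\mu\mathrm s$ | $\rho$ | $\lim\lambda T^*$ without saturation | $\lim\lambda T^*$ with saturation |
|---|---|---|---|
| $1.52\times10^{-5}$ | 0.089 | 0.76 | 1.82 |
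| $4.48\times10^{-3}$ | 26.4 | 19.0 | 9.5 |

In this limit, saturation divides the Nyquist rate by about 2.4 for the weakly buffering receptors and doubles it for the strongly buffering ones.

## VI. Conclusions

We have shown that the deterministic saturating synapse has a sharp Nyquist rate under uniform sampling when the message is known in advance. The rate is determined by the one-dimensional minimization (10), and every lower rate is achieved by equally spaced bursts of bounded size. Saturation can change it in either direction, so a smaller increase of successive peaks does not by itself imply that faster ISI-free signaling is possible.

Theorem 1 does not decide the boundary case $T=T^*$, and its achievability proof establishes the burst sizes without giving an efficient encoder. Limited look-ahead, irregular sampling, and molecular noise remain open.
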